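\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.3cm,right=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\bfR{{\mathbb R}}
\def\pp{\mathbf{P}}
\def\ee{\mathbf{E}}
\def\dd{\mathrm{d}}
\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\dn{{\downarrow}}
\begin{document}
\title{McKean's Formula for the Perpetual American Put\\ with Rough Interactive Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the perpetual American put when the volatility is a continuous functional of past returns, bounded above and away from zero, which ignores the speed of the price and has a monotone leverage effect. In every such model the put is exercised at a new low of the price. If falls of a fixed size erase the memory and the price starts high enough, it is exercised at a constant level, given by McKean's formula with a new exponent. For volatilities driven by a mixture of capped drawdowns, we compute this exponent from a Riccati system in two variables and characterise the value for every initial history. These models include rough volatility of each index $H\in(0,1/2)$, with short-dated implied skew of exact order $T^{H-1/2}$.
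\end{abstract}

\noindent{\large KEY WORDS}\hspace{0.4cm}
optimal stopping, American option, leverage effect, rough volatility, hysteresis

\vspace{10pt}
\noindent{\it Mathematics Subject Classification (2020)}: Primary 60G40; Secondary 91G20, 47J40

\section{Introduction and Results}

This paper asks how rich a model of the leverage effect can be if the exercise rule of the perpetual American put is to remain explicit.

Assing and Zhao, \cite{AZ}, proposed letting the volatility react to hitting times of the price, and called this {\it interactive volatility}. In their model it steps up once, when the price reaches a critical level. They solved the put problem and found that the continuation region can be disconnected. Since then, empirical work has described volatility as rough, \cite{GJR}, and as largely determined by past returns, \cite{GL}. In rough models the state is infinite-dimensional, and American options are treated numerically, see for example \cite{BPS}.

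We show that letting hitting times act on all price scales produces rough volatility and still gives an explicit exercise rule. Our models have three features:
\begin{itemize}
\item the volatility depends on the order in which price levels were hit, but not on the time between the hits;
\item the worse the returns from past dates to the present, the higher the volatility;
\item after a sufficiently large fall, the earlier history is forgotten.
\end{itemize}

Formally, a {\it history} of the log-price is a continuous function $\omega:(-\infty,0]\to\bfR$ with a finite limit at $-\infty$. The space $\cH$ of histories carries the supremum norm. We write $x=\omega(0)$ and $s=e^x$. A {\it continuation} of $\omega$ is a continuous path $\xi$ on some $[0,t]$ with $\xi(0)=x$, and $\omega\oplus\xi\in\cH$ is the concatenation, shifted to end at time zero. For $z\le x$, the history $\omega\dn z$ is $\omega$ followed by a linear fall to $z$.

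The volatility is a continuous map $\Sigma:\cH\to[\sigma_0,\sigma_1]$, where $0<\sigma_0\le\sigma_1<\infty$. The three features read:
\begin{itemize}
\item[(A1)] $\Sigma(\omega\circ\theta)=\Sigma(\omega)$ for all continuous non-decreasing surjections $\theta$ of $(-\infty,0]$;
\item[(A2)] if $\omega-\omega(0)\le\omega'-\omega'(0)$ pointwise, then $\Sigma(\omega)\le\Sigma(\omega')$;
\item[(A3)] there is $\ell>0$ such that $\Sigma(\omega\oplus\xi)=\Sigma(\omega'\oplus\xi)$ whenever $\omega(0)=\omega'(0)$ and $\xi$ begins with a monotone fall of size $\ell$.
\end{itemize}
Fix a trend $\mu\in\bfR$, a discount rate $\alpha>0$ and a strike $K>0$. Under $\pp_\omega$, the price $S=e^X$ starts at $s$ and solves
\begin{equation}\label{sde}
\dd S_t=\mu S_t\,\dd t+\Sigma(\bar X_t)S_t\,\dd B_t,\qquad \bar X_t=\omega\oplus X|_{[0,t]}.
\end{equation}
This equation has a unique weak solution by Lemma \ref{basic}. For $0<T\le\infty$, put
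\[
V_T(\omega)=\sup_{\tau\le T}\ee_\omega[e^{-\alpha\tau}G(X_\tau)],\qquad G(z)=(K-e^z)^+,
\]
where $\tau$ runs over the stopping times of $S$ and the gain is zero on $\{\tau=\infty\}$. We write $V=V_\infty$ and
\[
\tau^*=\inf\{t\ge0:V(\bar X_t)=G(X_t)\},\qquad \tau_b=\inf\{t\ge0:S_t\le b\}.
\]

\begin{remark}\rm\label{model}
\begin{itemize}
\item[(i)] By (A2), $\Sigma$ depends on returns only, and a further fall never lowers it.
\item[(ii)] The choice $\mu=\alpha$ gives a pricing model. We allow any $\mu$ because a trader may use (\ref{sde}) to express a view, as in \cite{AZ}.
\item[(iii)] The model of \cite{AZ} is not a special case of ours. There, a fall through the critical level followed by a full recovery leaves the volatility raised. Under (A1) and (A2), a fall followed by a full recovery cannot raise it.
\end{itemize}
\end{remark}

For a constant volatility $\sigma$, McKean, \cite{McK}, showed that $\tau_b$ is optimal, and that level and value are
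\begin{equation}\label{mckean}
b=\frac{\gamma K}{1+\gamma},\qquad
V=\begin{cases}K-s&:\quad s\le b\\ (K-b)(s/b)^{-\gamma}&:\quad s>b\end{cases}
\end{equation}
where $\gamma>0$ solves $\frac12\sigma^2\gamma(\gamma+1)-\mu\gamma-\alpha=0$.

Our main result extends this to the whole class. Call $\omega$ {\it saturated} if it ends at the bottom of a fall of size $\ell$, that is, if $\omega(v)\ge x+\ell$ and $\omega\ge x$ on $[v,0]$, for some $v<0$.

\begin{theorem}\label{main}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] Let $T=\infty$, or let $T<\infty$ and $\mu\ge0$. If $V_T(\omega)=G(x)$, then $V_T(\omega\dn z)=G(z)$ for all $z\le x$.
\item[(ii)] The time $\tau^*$ is optimal for $V$, and $S_{\tau^*}=\min_{t\le\tau^*}S_t$ on $\{\tau^*<\infty\}$.
\item[(iii)] Assume also (A3). There is $\gamma>0$ such that
\begin{equation}\label{gamma}
\ee_\omega[e^{-\alpha\tau_c}]=(s/c)^{-\gamma}\quad\text{for all saturated $\omega$ and $0<c\le s$.}
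\end{equation}
With this $\gamma$, formula (\ref{mckean}) gives $V(\omega)$ for every saturated $\omega$. Moreover,
\[
\tau^*=\tau_b\quad\text{and}\quad V(\omega)=(K-b)\,\ee_\omega[e^{-\alpha\tau_b}]
\]
whenever $e^{\omega(v)}>be^\ell$ and $e^{\omega}>b$ on $[v,0]$, for some $v\le0$. This includes every history with $s>be^\ell$.
\end{itemize}
\end{theorem}

Next, we compute $\gamma$ and $V$ in a concrete family. For $\rho>0$, let
\begin{equation}\label{stop}
R^\rho(\omega)=\sup_{v\le0}\Big\{\omega(v)\wedge\big(\rho+\min_{[v,0]}\omega\big)\Big\},\qquad Y^\rho(\omega)=R^\rho(\omega)-x\in[0,\rho].
\end{equation}
The reference level $R^\rho$ is pushed up when the log-price reaches it, and dragged down when the log-price is $\rho$ below it. So $Y^\rho$ is a drawdown capped at $\rho$. Take a measure $\nu$ on $(0,\ell]$ with $\bar g=\int\rho\,\nu(\dd\rho)<\infty$, and a continuous non-decreasing $F:[0,\bar g]\to[\sigma_0,\sigma_1]$. The {\it drawdown model} is
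\begin{equation}\label{PI}
\Sigma(\omega)=F(W(\omega)),\qquad W(\omega)=\int Y^\rho(\omega)\,\nu(\dd\rho).
\end{equation}
Introduce
\[
g(h)=\int(h\wedge\rho)\,\nu(\dd\rho),\qquad \beta(w)=\frac{\mu}{F(w)^2}-\frac12,\qquad \kappa(w)=\frac{\alpha}{F(w)^2},
\]
and the domains
\[
\cD_+=\{(w,h):h>0,\ g(h)\le w\le\bar g\},\qquad \cD_-=\{(w,h):h>0,\ 0\le w\le\bar g-g(h)\}.
\]
For functions $n_\pm,k_\pm$ on $\cD_\pm$, write $\phi_\pm=n_\pm+k_\pm$ and consider the Riccati system
\begin{equation}\label{ric}
\begin{aligned}
\partial_h n_\pm(w,h)&=-n_\pm(w,h)\,\phi_\mp(w\mp g(h),h),\\
\partial_h k_\pm(w,h)&=\phantom{-}n_\pm(w,h)\,k_\mp(w\mp g(h),h),
\end{aligned}
\end{equation}
subject to
\begin{equation}\label{init}
n_\pm(w,h)=\frac1h\pm\beta(w)+o(1),\qquad k_\pm(w,h)=h\,(\kappa(w)+o(1)),
\end{equation}
uniformly in $w$ as $h\downarrow0$.

\begin{theorem}\label{riccati}
The model (\ref{PI}) satisfies (A1)--(A3), and the following holds.
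\begin{itemize}
\item[(i)] The system (\ref{ric}),(\ref{init}) has exactly one positive continuous solution.
\item[(ii)] The exponent $\gamma$ is the only positive root of the quadratic equation
\begin{equation}\label{quad}
\big(\phi_+(\bar g,\ell)-\gamma\big)\big(\phi_-(0,\ell)+\gamma\big)=n_+(\bar g,\ell)\,n_-(0,\ell).
\end{equation}
\item[(iii)] Fix any history $\omega$, and write $R^\rho=R^\rho(\omega)$. For $m\le x\le M$ with $m<M$, put
\[
w_+=\int\big((R^\rho\vee M)-m\big)\wedge\rho\;\nu(\dd\rho),\qquad
w_-=\int\big((R^\rho\wedge(m+\rho))-M\big)^+\nu(\dd\rho),
\]
and let $n_\pm[m,M]$, $\phi_\pm[m,M]$ be the values of $n_\pm,\phi_\pm$ at $(w_\pm,M-m)$. Then
\begin{equation}\label{bellman}
\begin{aligned}
U(m,M)&=\sup_{c\le m}\Big\{e^{-\int_c^m\phi_+[y,M]\dd y}\,G(c)+\int_c^m e^{-\int_z^m\phi_+[y,M]\dd y}\,n_+[z,M]\,\hat U(z,M)\,\dd z\Big\},\\
\hat U(m,M)&=\int_M^\infty e^{-\int_M^z\phi_-[m,y]\dd y}\,n_-[m,z]\,U(m,z)\,\dd z
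\end{aligned}
\end{equation}
has exactly one bounded Borel solution. We have $V(\omega\oplus\xi)=U(m,M)$ if $\xi$ has range $[m,M]$ and ends at $m$, and $V(\omega)=\lim_{M\downarrow x}U(x,M)$.
\end{itemize}
\end{theorem}

Finally, let $0<H<\frac12$. The measure with density $2H(1-2H)\rho^{2H-2}$ on $(0,\ell)$ and an atom of mass $2H\ell^{2H-1}$ at $\ell$ gives $g(h)=(h\wedge\ell)^{2H}$.

\begin{theorem}\label{rough}
In the model (\ref{PI}), let $g(h)=(h\wedge\ell)^{2H}$, and let $F\in C^2([0,\bar g])$ with $F'>0$.
\begin{itemize}
\item[(i)] Almost surely, $t\mapsto\Sigma(\bar X_t)$ is locally H\"older continuous of every order below $H$, and has infinite $p$-variation on every interval for every $p<1/H$.
\item[(ii)] Let $\mu=\alpha$, and let $I_\omega(T,y)$ be the implied volatility of the European put with maturity $T$ and strike $se^{\alpha T+y}$. There are $c_1,c_2,T_0>0$ such that
\[
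-c_1T^{H-1/2}\le\partial_yI_\omega(T,0)\le-c_2T^{H-1/2}\quad\text{for all $\omega\in\cH$ and $0<T\le T_0$.}
\]
\end{itemize}
\end{theorem}

\begin{remark}\rm
\begin{itemize}
\item[(i)] Exact solutions for the perpetual put are known for finitely many regimes, see Guo/Zhang, \cite{GZ}, Jobert/Rogers, \cite{JR}, and Jiang/Pistorius, \cite{JP}. Besides \cite{AZ}, the closest work is by Gapeev/Rodosthenous, \cite{GR1,GR2}. Their coefficients depend on the running maximum and the maximum drawdown, so their state has three components. In Theorem \ref{rough}, the state is the price together with the whole function $\rho\mapsto Y^\rho$. For the rough Heston model, El~Euch/Rosenbaum, \cite{ER}, obtain the characteristic function from a fractional Riccati equation. We know of no earlier exact solution of an American put problem under rough volatility.
\item[(ii)] In the theory of hysteresis, (A1) is called rate independence, $Y^\rho$ is a stop operator, and $W$ is a Prandtl--Ishlinskii operator, see \cite{BS}. Formula (\ref{stop}) is a form of the two-sided Skorokhod map in \cite{KLRS}. Such operators were used to model momentum traders in \cite{KLMR}, and the memory left by a random input was studied in \cite{ABRT}.
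\item[(iii)] Several tools are borrowed. The sandwich in Lemma \ref{paths} is the argument for return point memory of Sethna et al., \cite{Sethna}. Comparing volatilities by time change and coupling follows Hobson, \cite{Hob}, and Assing/Jacka/Ocejo, \cite{AJO}. Splitting a passage into small steps is Lehoczky's method, \cite{Leh}, which we apply to nested excursions. The order $T^{H-1/2}$ of the skew is known for fractional models from \cite{ALV,Fuk}.
\end{itemize}
\end{remark}

\section{Proofs}

We mostly measure time by $u=\langle X\rangle_t$, keeping the letter $X$. Let $a(u,\xi)$ be a progressively measurable functional of the increments of a path, with values in $[\sigma_1^{-2},\sigma_0^{-2}]$. The {\it $a$-model} is
\begin{equation}\label{amodel}
\dd X_u=\big(\mu\,a(u,X)-\tfrac12\big)\dd u+\dd\hat B_u,\qquad t(u)=\int_0^ua(v,X)\,\dd v,\qquad D_u=e^{-\alpha t(u)},
\end{equation}
where $\hat B$ is a Brownian motion, $t(u)$ is calendar time, and $D_\infty=0$. Write $\eta_c$ for the hitting time of $c$ by $X$. The next lemma is proved in the Appendix.

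\begin{lemma}\label{basic}
Assume (A1).
\begin{itemize}
\item[(i)] Equation (\ref{sde}) has a unique weak solution, and $\bar X$ is strong Markov. In the clock $u$, it is the $a$-model with $a(u,\xi)=\Sigma(\omega\oplus\xi|_{[0,u]})^{-2}$, and the stopping times of the two clocks correspond.
\item[(ii)] If $a_j\to a$ pointwise and the starting points converge, then the values $V_T$ converge. So do the discounted probabilities of leaving an interval at either end, if the intervals converge to a bounded open interval containing the limiting starting point. In particular, $V$ is continuous on $\cH$.
\item[(iii)] $D_uV(\bar X_u)$ is a bounded continuous supermartingale, and a martingale up to $\tau^*$. The time $\tau^*$ is optimal.
\item[(iv)] $V_T>0$, and there is $\vartheta>0$ with $0<\ee_\omega[D_{\eta_{x-d}}]\le e^{-\vartheta d}$ for all $\omega$ and $d\ge0$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

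Write $\omega\preceq\omega'$ if $\omega(0)=\omega'(0)$ and $\Sigma(\omega\oplus\xi)\le\Sigma(\omega'\oplus\xi)$ for all continuations $\xi$. Write $\omega\sim\omega'$ if this holds in both directions, in which case the laws of $X$ agree. By (A1), reparametrised histories are equivalent. By (A2), $\omega\le\omega'$ and $\omega(0)=\omega'(0)$ imply $\omega\preceq\omega'$.

\begin{lemma}\label{paths}
Let $\xi$ be a continuation of $\omega$ on $[0,t]$.
\begin{itemize}
\item[(i)] Let $\xi(t)=x$. If $\xi\le x$, then $\omega\oplus\xi\preceq\omega$. If $\xi\ge x$, then $\omega\preceq\omega\oplus\xi$.
\item[(ii)] If $\xi(t)=z$ and $z\le\xi\le x$, then $\omega\oplus\xi\sim\omega\dn z$.
\item[(iii)] Under (A3), saturated histories with the same present value are equivalent.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), compare $\xi$ with the constant continuation, which only reparametrises $\omega$. For (ii), use
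\[
\min_{[0,v]}\xi\le\xi(v)\le\max_{[v,t]}\xi.
\]
Both bounds fall monotonically from $x$ to $z$, so both are reparametrisations of the linear fall. For (iii), apply (ii) from the last time the history was at $x+\ell$, and then use (A3).
\end{proof}

\begin{lemma}\label{compare}
Let $T=\infty$ or $\mu\ge0$. Then $\omega\preceq\omega'$ implies $V_T(\omega)\le V_T(\omega')$.
\end{lemma}
\begin{proof}
Let $a,a'$ be the functionals belonging to $\omega,\omega'$. For paths $\xi,\xi'$ starting at $x$,
\begin{equation}\label{Q}
\xi(v)-\xi(u)\le\xi'(v)-\xi'(u)\ \text{ for all }v\in[0,u]\quad\Longrightarrow\quad a(u,\xi)\ge a'(u,\xi').
\end{equation}
Indeed, $v=0$ gives $\xi(u)\ge\xi'(u)$, so (A2) applies and $\Sigma(\omega\oplus\xi)\le\Sigma(\omega\oplus\xi')\le\Sigma(\omega'\oplus\xi')$.

Replace $a$ by $\inf_\zeta\{a(u,\xi+\zeta)+j\sup_{[0,u]}|\zeta|\}$, the infimum being over continuous $\zeta$ with $\zeta(0)=0$, and do the same for $a'$. This preserves the bounds and (\ref{Q}), and the new functionals converge pointwise as $j\to\infty$. By Lemma \ref{basic}(ii), we may therefore assume that $a$ is Lipschitz in the path.

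Put $p=0$ if $\mu\ge0$, and $p=\alpha/\mu$ if $\mu<0$. Let $X'$ solve (\ref{amodel}) for $a'$, with $p$ added to the drift, and define
\[
f(u,\Delta)=\mu\,[a(u,X'+\Delta)-a'(u,X')].
\]
The equation $\dot\Delta_u=f(u,\Delta)$, $\Delta_0=0$, has a unique solution, which is adapted to $X'$. Then $X=X'+\Delta$ solves (\ref{amodel}) for $a$, with $p$ added to the drift, and each stopping time of $X$ is one of $X'$.

First, let $\mu\ge0$. The solution of $\dot\Delta=f(u,\Delta)^+$ is non-decreasing. By (\ref{Q}), it satisfies $a(u,X'+\Delta)\ge a'(u,X')$, so it is the solution above. Hence $X'\le X$, and the calendar time of $X'$ is at most that of $X$. Every stopping time which meets the maturity for $X$ meets it for $X'$, and earns at least as much there.

Second, let $\mu<0$ and $T=\infty$. Solve $\dot\Delta=f(u,\Delta\wedge0)$. By (\ref{Q}), $\dot\Delta_u\le0$ whenever $\Delta_u\ge0$. Thus $\Delta\le0$, this is again the solution above, and $X\le X'$. Because $p\mu=\alpha$, the Girsanov density which adds $p$ to the drift is $D_ue^{p(X_u-x)-\lambda u}$, where $\lambda=p(p-1)/2>0$. Therefore
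\[
V(\omega)=\sup_\tau\ee\big[e^{\lambda\tau}e^{-p(X_\tau-x)}G(X_\tau);\,\tau<\infty\big],
\]
and likewise for $\omega'$ and $X'$. Given $\tau$, let $\tau'$ be the first time from $\tau$ on at which $X'$ equals $X_\tau$. It is finite on $\{\tau<\infty\}$, since the drift of $X'$ is below $-\frac12$. As $\lambda>0$, it earns at least as much for $X'$ as $\tau$ does for $X$.
\end{proof}

\subsubsection*{Proof of (i)}
We use calendar time. Let $V_T(\omega)=G(x)$, so that $s<K$ by Lemma \ref{basic}(iv). The drift of $e^{-\alpha t}(K-S_t)$ is $e^{-\alpha t}((\alpha-\mu)S_t-\alpha K)$. It is not positive at $S_t=s$, since otherwise a short wait would beat stopping. It is affine in $S_t$ and negative at zero, so it is not positive on $(0,s]$.

Now start from $\omega\dn z$. At time $\eta_x$, the history is $\omega$ followed by a round trip below $x$. By Lemmas \ref{paths}(i) and \ref{compare}, the put is then worth at most $V_T(\omega)=K-s$, the remaining maturity being at most $T$. For each $\tau\le T$, the strong Markov property and optional sampling give
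\[
\ee_{\omega\dn z}[e^{-\alpha\tau}G(X_\tau)]\le\ee_{\omega\dn z}[e^{-\alpha(\tau\wedge\eta_x)}(K-S_{\tau\wedge\eta_x})]\le K-e^z.
\]

\subsubsection*{Proof of (ii)}
Optimality is Lemma \ref{basic}(iii). Suppose that $\tau^*<\infty$ and that the minimum $m$ of $X$ on $[0,\tau^*]$ is attained at some $t<\tau^*$. Lemma \ref{paths}(i) gives $\bar X_t\preceq\bar X_{\tau^*}\dn m$. By Lemma \ref{compare} and part (i),
\[
V(\bar X_t)\le V(\bar X_{\tau^*}\dn m)=G(m),
\]
which contradicts $t<\tau^*$.

\subsubsection*{Proof of (iii)}
A saturated history stays saturated under any continuation which ends at its minimum. By Lemma \ref{paths}(iii), translation invariance and the strong Markov property, $d\mapsto\ee_\omega[D_{\eta_{x-d}}]$ is therefore the same multiplicative function for all saturated $\omega$. With Lemma \ref{basic}(iv), this proves (\ref{gamma}).

Consider the set of $z$ such that $V=G$ at saturated histories ending at $z$. It is closed, lies below $\log K$, and by (i) contains every point below any of its points. If it were empty, (ii) would give $\tau^*=\infty$ from a saturated history, and hence $V=0$. So it has the form $(-\infty,c_*]$.

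Let $\omega(v)>c_*+\ell$ and $\omega>c_*$ on $[v,0]$, and let $t<\eta_{c_*}$. Choose $c>c_*$ below both $\omega(v)-\ell$ and the minimum of the log-price on $[v,t]$. Then $\bar X_t\dn c$ is saturated and $V(\bar X_t\dn c)>G(c)$. By (i), $V(\bar X_t)>G(X_t)$. At $\eta_{c_*}$, the history is saturated and $V=G$. Hence $\tau^*=\eta_{c_*}$.

In particular, $V(\omega)=(K-e^{c_*})e^{-\gamma(x-c_*)}$ for saturated $\omega$ with $x>c_*$. No other level can do better, and $x$ is arbitrarily large. So $c_*$ maximises $(K-e^c)e^{\gamma c}$, which gives $e^{c_*}=\gamma K/(1+\gamma)$. \qed

\subsection{Proof of Theorem \ref{riccati}}

Properties (A1) and (A2) can be read off (\ref{stop}). The same formula gives, for a continuation $\xi$ on $[0,t]$,
\begin{equation}\label{rec}
R^\rho(\omega\oplus\xi)=\Big[R^\rho(\omega)\wedge(\rho+\min\xi)\Big]\vee\sup_{v\le t}\Big\{\xi(v)\wedge\big(\rho+\min_{[v,t]}\xi\big)\Big\}.
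\end{equation}
So the future depends on the past only through $x$ and the $R^\rho$. If $\xi$ has range $[m,M]$, then
\begin{equation}\label{ends}
R^\rho(\omega\oplus\xi)=\begin{cases}(R^\rho(\omega)\vee M)\wedge(m+\rho)&:\quad\xi(t)=m\\ (R^\rho(\omega)\wedge(m+\rho))\vee M&:\quad\xi(t)=M\end{cases}
\end{equation}
which implies (A3). From (\ref{stop}), (\ref{rec}) and $Y^\rho\in[0,\rho]$, we also get
\begin{equation}\label{modulus}
|W(\omega)-W(\omega')|\le g(2\|\omega-\omega'\|),\qquad |W(\omega\oplus\xi)-W(\omega)|\le g(2(M-m)).
\end{equation}
In particular, $\Sigma$ is continuous.

Call $\omega$ an {\it $h$-trough} if $Y^\rho\ge\rho\wedge h$ for all $\rho\le\ell$, and an {\it $h$-peak} if $Y^\rho\le(\rho-h)^+$ for all $\rho\le\ell$. The two cases of (\ref{ends}) produce an $(M-m)$-trough and an $(M-m)$-peak. The pairs $(W,h)$ of troughs fill $\cD_+$, as a rise by $\ell$ followed by a fall of any size $h'\ge h$ shows. Similarly, those of peaks fill $\cD_-$. A saturated history is an $h$-trough for every $h$.

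Let $\omega$ be an $h$-trough, and let $\xi$ stay in $[x,x+h]$. For $\rho\le h$, we have $R^\rho(\omega)=x+\rho$. For $\rho>h$, the level $R^\rho$ does not move, by (\ref{rec}). Hence
\begin{equation}\label{loop}
W(\omega\oplus\xi)=W(\omega)+\Gamma(\xi-x),
\end{equation}
where $\Gamma$ is the increment of $W$ from a saturated history, which depends on neither $\omega$ nor $h$. If $\xi$ ends at its maximum $x+\delta$, then $\Gamma(\xi-x)=-g(\delta)$ by (\ref{ends}). The same reasoning applies to peaks, with up and down exchanged. We state the next two lemmas for troughs and use them for both.

For an $h$-trough $\omega$, let $\tau$ be the exit time from $(x-\varepsilon,x+h)$, and put
\[
p(\omega,h,\varepsilon)=\ee_\omega[D_\tau;X_\tau=x+h],\qquad q(\omega,h,\varepsilon)=1-\ee_\omega[D_\tau].
\]

\begin{lemma}\label{rates}
There are positive continuous functions $n_+,k_+$ on $\cD_+$, satisfying (\ref{init}), such that
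\[
p(\omega_j,h_j,\varepsilon_j)/\varepsilon_j\to n_+(w,h),\qquad q(\omega_j,h_j,\varepsilon_j)/\varepsilon_j\to k_+(w,h),
\]
whenever $\omega_j$ is an $h_j$-trough, $(W(\omega_j),h_j)\to(w,h)\in\cD_+$ and $0<\varepsilon_j\to0$.
\end{lemma}
\begin{proof}
First, take a small height $\delta$ in place of $h$, and let $\varepsilon\le\delta$, $L=\delta+\varepsilon$ and $w=W(\omega)$. By (\ref{modulus}), before $\tau$ the drift is $\beta(w)+o(1)$ and the discount rate is $\kappa(w)+o(1)$, uniformly as $\delta\to0$. Put $y_u=X_u-x+\varepsilon$ and $E=\ee_\omega\int_0^\tau D_u\,\dd u$. It\^o's formula for $Dy(L-y)$, $Dy$ and $D$ yields
\[
E=\varepsilon\delta(1+O(\delta)),\qquad Lp=\varepsilon+(\beta(w)+o(1))E,\qquad q=(\kappa(w)+o(1))E.
\]
Thus
\begin{equation}\label{small}
\frac{p(\omega,\delta,\varepsilon)}{\varepsilon}=\frac{1+\delta(\beta(w)+o(1))}{\delta+\varepsilon},\qquad \frac{q(\omega,\delta,\varepsilon)}{\varepsilon}=\delta(\kappa(w)+o(1)).
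\end{equation}

Second, take a sequence as in the lemma, with $\omega_j(0)=0$. Fix $\delta<h$, and split the path when it leaves $(-\varepsilon_j,\delta)$. Until it leaves $(-\varepsilon_j,h_j)$, the process $W$ is within $g(2\varepsilon_j)$ of $W(\omega_j)+\Gamma(X^+)$, by (\ref{modulus}) and (\ref{loop}). After $\eta_\delta$, the term $\Gamma(X^+)$ does not depend on the path before $\eta_\delta$, by (\ref{ends}). So the coefficients from $\eta_\delta$ until exit converge, uniformly in that earlier path. The strong Markov property and Lemma \ref{basic}(ii) give
\begin{equation}\label{split}
\begin{aligned}
p(\omega_j,h_j,\varepsilon_j)&=p(\omega_j,\delta,\varepsilon_j)\,(p^*+o(1)),\\
q(\omega_j,h_j,\varepsilon_j)&=q(\omega_j,\delta,\varepsilon_j)+p(\omega_j,\delta,\varepsilon_j)\,(q^*+o(1)),
\end{aligned}
\end{equation}
as $j\to\infty$. Here $p^*=\ee[D_\tau;X_\tau=h]>0$ and $q^*=1-\ee[D_\tau]$ refer to the exit from $(0,h)$, starting from an $h$-trough at $0$ with $W=w$, followed by a linear rise to $\delta$. They depend on $(w,\delta,h)$ only.

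By (\ref{small}) and (\ref{split}), the limit points of either ratio in the lemma, over all sequences, lie in an interval whose length tends to zero with $\delta$. So both limits exist and depend only on $(w,h)$. They are continuous by a diagonal argument. Positivity and (\ref{init}) follow from (\ref{small}) and (\ref{split}).
\end{proof}

\begin{lemma}\label{exit}
Let $\omega$ be an $(M-x)$-trough with $M>x$, and evaluate $n_+(z),k_+(z),\phi_+(z)$ at $(W(\omega\dn z),M-z)$. For $c\le x$,
\begin{gather*}
\pi(c):=\ee_\omega[D_{\eta_c};\eta_c<\eta_M]=e^{-\int_c^x\phi_+(z)\dd z},\\
\ee_\omega[D_{\eta_M};\eta_M<\eta_c]=\int_c^x\pi(z)n_+(z)\,\dd z,\qquad
1-\ee_\omega[D_{\eta_c\wedge\eta_M}]=\int_c^x\pi(z)k_+(z)\,\dd z.
\end{gather*}
\end{lemma}
\begin{proof}
On $\{\eta_c<\eta_M\}$, formula (\ref{ends}) shows that the levels $R^\rho$ at $\eta_c$ are those of $\omega\dn c$, which is an $(M-c)$-trough. Lower $c$ by $\varepsilon$. By the strong Markov property and Lemma \ref{rates}, the last two left-hand sides increase by $\varepsilon\pi(c)(n_+(c)+o(1))$ and $\varepsilon\pi(c)(k_+(c)+o(1))$, locally uniformly in $c$. The three left-hand sides add up to one, and integration finishes the proof.
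\end{proof}

Note that $\pi(z)n_+(z)\,\dd z$ is the discounted law of the minimum of $X$ before $\eta_M$.

\subsubsection*{Proof of (i)}
By (\ref{split}), $n_+(w,h)=n_+(w,\delta)p^*$ and $k_+(w,h)=k_+(w,\delta)+n_+(w,\delta)q^*$. The history defining $p^*,q^*$ is a $\delta$-peak, and a further rise to $z\le h$ gives $W=w-g(z)$. Lemma \ref{exit} for peaks yields
\[
p^*(w,\delta,h)=e^{-\int_\delta^h\phi_-(w-g(z),z)\dd z},\qquad q^*(w,\delta,h)=\int_\delta^hp^*(w,\delta,z)\,k_-(w-g(z),z)\,\dd z.
\]
This proves (\ref{ric}) for the upper signs. The lower signs follow in the same way.

For uniqueness, we use Nagumo's argument for singular differential equations. Given a solution, put $r_\pm=h^{-1}\log(hn_\pm)$ and $l_\pm=k_\pm/h$. These functions are bounded on $\{h\le L\}$ for each $L$. As $h\downarrow0$, they tend uniformly to $\pm\beta$ and $\kappa$. With arguments shifted as in (\ref{ric}),
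\[
\partial_h(hr_\pm)=\frac{1-e^{hr_\mp}}{h}-hl_\mp,\qquad \partial_h(hl_\pm)=e^{hr_\pm}\,l_\mp.
\]
Let $d(h)$ be the largest difference between two solutions at height $h$, over these four functions and all $w$. Then $d(0+)=0$ and, for $h\le L$,
\[
h\,d(h)\le A(h):=\int_0^h(1+Cz)\,d(z)\,\dd z.
\]
Hence $A'\le(1/h+C)A$, so $A(h)e^{-Ch}/h$ is non-increasing. It tends to zero as $h\downarrow0$, and therefore $d=0$.

\subsubsection*{Proof of (ii)}
For $h\ge\ell$, the domains $\cD_+$ and $\cD_-$ reduce to $w=\bar g$ and $w=0$. There, (\ref{ric}) gives
\[
\phi_+'=\phi_-'=-n_+n_-,\qquad (n_+n_-)'=-n_+n_-(\phi_++\phi_-).
\]
So $(\phi_+-\gamma)(\phi_-+\gamma)-n_+n_-$ is constant on $[\ell,\infty)$. Lemma \ref{exit} for a saturated history and (\ref{gamma}) show that $\int_h^{h+1}\phi_+\to\gamma$ as $h\to\infty$. Both $\phi_\pm$ are positive and decreasing, so $\phi_+\to\gamma$, $\phi_-$ is bounded, and $n_+n_-$ is integrable. The constant must be zero, which is (\ref{quad}). Since $\phi_+\phi_->n_+n_-$, the two roots have opposite signs.

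\subsubsection*{Proof of (iii)}
By (\ref{ends}), $V(\omega\oplus\xi)$ is the same for all $\xi$ with range $[m,M]$ which end at $m$. Call it $U(m,M)$. By Lemma \ref{basic}(ii) and (A1), $U$ is continuous and $U(x,M)\to V(\omega)$ as $M\downarrow x$. The values of $W$ in the two cases of (\ref{ends}) are $w_+$ and $w_-$.

Start from such a history, and fix $c\le m$. Let $\tau=\eta_c$ if $\eta_c<\eta_M$. Otherwise, let $\tau$ be the first return to the running minimum after $\eta_M$. By Lemma \ref{exit}, used for the trough and then for the peak at $\eta_M$, the braces in (\ref{bellman}) equal
\[
\ee[D_\tau G(c);\eta_c<\eta_M]+\ee[D_\tau V(\bar X_\tau);\eta_M<\eta_c].
\]
This is at most $U(m,M)$, by Lemma \ref{basic}(iii). Now choose the largest $c\le m$ with $U(c,M)=G(c)$. It exists because $U(c,M)=G(c)$ for all sufficiently low $c$, by Theorem \ref{main}(iii). Theorem \ref{main}(ii) then gives $\tau\le\tau^*$, and the martingale property gives equality. So $U$ solves (\ref{bellman}).

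On $\{M-m\ge\delta\}$, the equations involve only values on this set. The kernel in the first line has mass at most one. That in the second line has mass at most $e^{-\vartheta\delta}$, by Lemma \ref{basic}(iv). Hence two bounded solutions agree on this set, for each $\delta>0$. \qed

\subsection{Proof of Theorem \ref{rough}}

Write $w_t=W(\bar X_t)$ and $\Sigma_t=F(w_t)$.

\subsubsection*{Proof of (i)}
Both $F$ and the change of clock are bi-Lipschitz, and the law of (\ref{amodel}) is locally equivalent to Wiener measure. So it suffices to treat $w$ when $X$ is a Brownian motion. H\"older continuity follows from (\ref{modulus}).

Cut an interval with rational ends into $N$ pieces of length $\delta<\ell^2$. Call a piece good if $X$ at its midpoint is at least $\sqrt\delta$ below $X$ at both of its ends. The pieces are good independently, with a fixed probability $p_0>0$. By Hoeffding's inequality and Borel--Cantelli, at least $p_0N/2$ pieces are good, for all large $N$.

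At the minimum of $X$ over a good piece, the history is a $\sqrt\delta$-trough. By (\ref{loop}), $w$ has dropped by exactly $g(\sqrt\delta)=\delta^H$ when $X$ has first risen by $\sqrt\delta$ from there. The $p$-variation sums thus reach $p_0N\delta^{pH}/2$, which diverges for $p<1/H$.

\subsubsection*{Proof of (ii)}
We use calendar time. All estimates are uniform in $\omega$. Put $\sigma=\Sigma(\omega)$ and $Z_t=X_t-x-\alpha t$. A Girsanov change of measure removes the drift of $Z$ and changes probabilities up to time $T$ by $O(\sqrt T)$. Until the last step we work under this measure $\mathbf Q$, under which $\dd Z=\Sigma_t\,\dd B$ for a Brownian motion $B$.

First, let $\theta=\sigma_0^2/(2\sigma_1^2)$. By It\^o's formula,
\[
(t+\varepsilon-v)^{-\theta}\exp\Big(-\frac{(Z_v-y)^2}{2\sigma_1^2(t+\varepsilon-v)}\Big),\qquad v\le t,
\]
is a supermartingale. Hence
\begin{equation}\label{anti}
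\ee\exp\Big(-\frac{(Z_t-y)^2}{2\sigma_1^2\varepsilon}\Big)\le\Big(\frac{\varepsilon}{t+\varepsilon}\Big)^\theta,
\end{equation}
so $Z_T$ has no atoms. Let $\cN$ be the standard normal distribution function, and put $f(t,y)=\cN(-y/(\sigma\sqrt{T-t}))$. Using (\ref{anti}) with $\varepsilon=T-t$, we obtain
\begin{equation}\label{fyy}
\|f_{yy}(t,Z_t)\|_2\le C\,T^{-\theta/2}(T-t)^{\theta/2-1},
\end{equation}
and the same bound holds with $\sigma B_t$ in place of $Z_t$. It\^o's formula now gives
\begin{equation}\label{digital}
\mathbf Q(Z_T\le0)-\frac12=\frac12\int_0^T\ee\big[(\Sigma_t^2-\sigma^2)f_{yy}(t,Z_t)\big]\,\dd t.
\end{equation}

Second, we replace $Z$ by $\sigma B$. By (\ref{modulus}), $\|w_t-w_0\|_4\le CT^H$ for $t\le T$. Doob's inequality gives $\|\sup_{t\le T}|Z_t-\sigma B_t|\,\|_2\le CT^{1/2+H}$. Let $\tilde w_t$ be the value of $W$ after the continuation $x+\sigma B$ up to time $t$. Then $\|w_t-\tilde w_t\|_2\le CT^{H+2H^2}$, by (\ref{modulus}) again. Taylor's formula yields
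\[
\Sigma_t^2-\sigma^2=2\sigma F'(w_0)(\tilde w_t-w_0)+o(T^H)\quad\text{in }L^2.
\]
On $[0,(1-\varepsilon)T]$, we have $|f_{yyy}|\le C_\varepsilon T^{-3/2}$, so replacing $Z_t$ by $\sigma B_t$ inside $f_{yy}$ costs at most $C_\varepsilon T^{2H}$. On the remaining interval it costs at most $C\varepsilon^{\theta/2}T^H$, by (\ref{fyy}).

By (\ref{rec}), the value of $Y^\rho$ after the increments $\zeta|_{[0,t]}$ is a continuous function $\Lambda_t(\rho,y,\zeta)$ of these increments, of $\rho$, and of its initial value $y\in[0,\rho]$. This function is positively homogeneous. With $\lambda=\sigma\sqrt T$, Brownian scaling turns (\ref{digital}) into
\begin{equation}\label{J}
\mathbf Q(Z_T\le0)-\frac12=\frac{F'(w_0)}{\sigma}\int\lambda\,J\Big(\frac\rho\lambda,\frac{Y^\rho(\omega)}\lambda\Big)\,\nu(\dd\rho)+o(T^H),
\end{equation}
where
\[
J(\rho,y)=\int_0^1\ee\big[(\Lambda_t(\rho,y,B)-y)\,\psi_t(B_t)\big]\dd t,\qquad \psi_t(z)=\frac{z}{(1-t)^{3/2}}\,\cN'\Big(\frac{z}{\sqrt{1-t}}\Big).
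\]
Since $\int_0^1\|\psi_t(B_t)\|_2\,\dd t<\infty$, the function $J$ is continuous and $|J(\rho,y)|\le C(\rho\wedge1)$.

Third, we show that $J<0$. Given $B_t=z$, the path is a Brownian bridge plus $zv/t$, $v\le t$. For a fixed bridge, $\Lambda_t$ is non-increasing in $z$, because $Y^\rho$ satisfies (A2). Fix $z>0$, and take a bridge which ends with a steep rise by more than $\rho+z$, followed by a linear fall by $\rho/2$ in a time $\delta<\rho t/(2z)$. For the terminal values $\pm z$, it gives $\Lambda_t=\rho/2\mp z\delta/t$. By continuity and the full support of the bridge,
\[
\ee[\Lambda_t\,|\,B_t=z]<\ee[\Lambda_t\,|\,B_t=-z].
\]
As $\psi_t$ is odd and positive on $(0,\infty)$, we get $J<0$. By compactness, $J$ is bounded away from zero for $1\le\rho\le2$. The integral in (\ref{J}) therefore lies between $-Cg(\lambda)$ and $-C^{-1}\lambda\,\nu([\lambda,2\lambda])$. Both bounds are of exact order $\lambda^{2H}$, that is, of order $T^H$.

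Finally, the put price is $C^1$ in the strike because $Z_T$ has no atoms. Differentiating the Black--Scholes formula gives, with $I=I_\omega(T,0)$,
\[
\pp_\omega(Z_T\le0)=\cN(I\sqrt T/2)+\sqrt T\,\cN'(I\sqrt T/2)\,\partial_yI_\omega(T,0).
\]
The put price at $y=0$ is $O(s\sqrt T)$, so $I$ is bounded. Since $\sqrt T=o(T^H)$, the claim follows from (\ref{J}). \qed

\section{An Example and Discussion}

With a single cap, $\gamma$ is given by quadrature. Let $\nu=\delta_\ell$ and $\mu=\alpha$. Then
\begin{equation}\label{single}
1+\gamma=\frac{1-e^{-Q(\ell)}}{\int_0^\ell e^{-Q(z)}\,\dd z},\qquad Q(z)=\int_0^z\Big(1+\frac{2\alpha}{F(\ell-y)^2}\Big)\dd y.
\end{equation}
To see this, define $\gamma>0$ by (\ref{single}), and put $\chi(z)=e^z\big(1-(1+\gamma)\int_0^ze^{-Q}\big)$. This function solves $\frac12\chi''+\beta(\ell-z)\chi'=\kappa(\ell-z)\chi$, and $\chi'=-\gamma\chi$ at $0$ and at $\ell$. The level $R=R^\ell$ has finite variation and moves only when $X-R+\ell\in\{0,\ell\}$. Hence $De^{-\gamma R}\chi(X-R+\ell)$ is a local martingale, bounded up to $\tau_c$, and optional sampling gives (\ref{gamma}).

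For illustration, take $\sigma_0=20\%$, $\sigma_1=35\%$ and $\alpha=5\%$ as in \cite{AZ}. Let $\mu=\alpha$ and $\ell=0.1$, and let $F^{-2}$ be affine with $F(0)=\sigma_0$ and $F(\ell)=\sigma_1$. Formula (\ref{single}) gives $\gamma\approx1.62$ and $b\approx0.62K$. The rule $\tau_b$ is optimal for every history with $s\ge0.69K$.

At the moment of exercise the volatility equals $\sigma_1$. Yet McKean's level for the constant volatility $\sigma_1$ is only about $0.45K$, against $0.71K$ for $\sigma_0$. A trader who inserts the current volatility into the classical formula would hold on too long, because that formula ignores the calming effect of each rebound.

Theorem \ref{main}(i) also puts the disconnected continuation region of \cite{AZ} in context. There, it can be optimal to exercise at one price and to wait at a lower one. Under (A1) and (A2), a further fall never reverses the decision to exercise a perpetual put, however strongly the volatility responds to it. So the leverage effect alone does not cause that phenomenon, compare Remark \ref{model}(iii).

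The explicit results concern the perpetual put. For finite maturities we have proved only Theorem \ref{main}(i), for $\mu\ge0$. For histories not covered by Theorem \ref{main}(iii), we do not claim a constant exercise level. In the drawdown model, their value and exercise rule are determined by (\ref{bellman}).

\section*{Appendix}

We prove Lemma \ref{basic}.

(i) Run a weak solution of (\ref{sde}) in the clock $u=\langle X\rangle_t$. This only reparametrises its history. By (A1) and the Dambis--Dubins--Schwarz theorem, it solves (\ref{amodel}). That equation has a bounded drift, so by Girsanov's theorem it has a unique weak solution. Conversely, inverting $t(u)$ turns this solution into one of (\ref{sde}). The paths up to $u$ and up to $t(u)$ determine each other, so stopping times correspond. The strong Markov property follows from that of Brownian motion, because the Girsanov density is multiplicative in the history.

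(ii) On Wiener space, let $\Xi_u$ be the Girsanov density times $D_u$, and let $\Xi^j_u$ belong to $a_j$. The integrands are uniformly bounded and converge pointwise. So at each time $N$ the densities converge in probability and are bounded in $L^4$. By Doob's inequality,
\[
\ee\sup_{u\le N}|\Xi^j_u-\Xi_u|\to0.
\]
Moreover, $\ee[\Xi^j_\tau;N<\tau<\infty]\le e^{-\alpha N/\sigma_1^2}$ for all $j$ and $\tau$, and likewise for $\Xi$. As $G$ is bounded and Lipschitz, the expected gains converge uniformly over all stopping rules, regarded as functionals of the increments. For $T<\infty$, cap each rule at the time when $t(u)$ reaches $T$. These caps are bounded by $\sigma_1^2T$ and converge pathwise, so the same conclusion holds. For exit probabilities, use in addition that the exit time and exit side of Brownian motion are almost surely continuous in the ends of the interval.

(iii) Fix $u$. By the Markov property, $\ee_\omega[D_\tau G(X_\tau)\,|\,\mathcal F_u]\le D_uV(\bar X_u)$ for all $\tau\ge u$. By the uniform convergence in (ii) and separability, $\cH$ splits into countably many Borel sets, on each of which one rule is $\varepsilon$-optimal. Pasting these rules at time $u$ shows that $D_uV(\bar X_u)$ is the Snell envelope of $D_uG(X_u)$. Both processes are bounded and continuous, and vanish at infinity. The claims are now the standard properties of this envelope, see \cite[Appendix D]{KS}.

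(iv) Positivity follows from local equivalence with Wiener measure. The drift in (\ref{amodel}) is bounded and the discount rate is at least $\alpha/\sigma_1^2$. So $D_ue^{-\vartheta X_u}$ is a supermartingale for small $\vartheta>0$, and optional sampling gives the bound. \qed

\end{document}
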